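# Sharp bounds on the conservatism of preference robust distortion risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A preference robust distortion risk measure (PRDRM) charges for each loss the largest premium that an ambiguity set of distortion functions allows. We determine how large the resulting overcharge can be. Losses take values in $[0,1]$. Distortion functions obey power bounds at both ends of the unit interval and a shape restriction of order $k$, where $k=1$ means monotone and $k=2$ means concave or inverse S-shaped. If every member of the set misprices a book of losses by at most $\delta$ on average, then the PRDRM overcharges by $O(\delta^{1-1/k})$ on average, uniformly over books, and the exponent is optimal. In the worst case over books, robustness costs one order of the shape restriction. From $K$ selected certainty equivalents of losses in the book, premiums can be estimated at rate $K^{-k}$ up to logarithms, but the optimal rate of conservatism is $K^{-(k-1)}$. From $M$ noisy responses the two rates are $M^{-k/(2k+1)}$ and, up to a logarithm of the book size, $M^{-(k-1)/(2k-1)}$. With exact answers, the lost order is recovered by asking about suitably designed two-outcome lotteries.

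**Keywords:** preference robust distortion risk measure, conservatism, preference elicitation, shape restriction, minimax rate

## 1 | INTRODUCTION

A distortion risk measure prices a loss by integrating a transformation of its survival function. It is the certainty equivalent in the dual theory of Yaari (1987) and a standard premium principle in insurance (Wang, 1995). The transformation describes the risk attitude of a decision maker (DM) and is seldom known exactly. Preference robust optimization responds by retaining all preferences that fit the available information and evaluating each loss under the least favorable one. See Armbruster and Delage (2015) for expected utility, Delage and Li (2018) for convex risk measures, and Wang and Xu (2020) and Guo and Xu (2022) for spectral risk measures.

Wang and Xu (2023) introduce the preference robust distortion risk measure (PRDRM) and compute it for concave and inverse S-shaped distortion functions. They observe that the worst-case distortion function changes with the loss. They close by asking how the degree of ambiguity is linked to the conservatism of the model. The observation is what makes the question difficult. Every candidate may price almost every loss correctly, while every loss is badly overpriced by some candidate.

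Recent work has concentrated on elicitation. Zhang et al. (2026) design adaptive comparisons for value and distortion functions. Chen and Liu (2026) estimate a utility function under response errors and guard against the estimation error. Liu et al. (2026) identify a distortion function in a finite list from noisy choices. To our knowledge, there is no bound on conservatism that is uniform over the losses being priced and comes with a matching lower bound. This paper provides such bounds for bounded losses, under power bounds on both tails of the distortion function and a shape restriction of order $k$. It makes three contributions.

First, we answer the question of Wang and Xu (2023) when both quantities are averaged over a book of losses:
$$\text{conservatism}\ \le\ C\,(\text{ambiguity})^{1-1/k}.$$
The constant does not depend on the book or on how the ambiguity set was obtained, and the exponent is optimal. For concave and inverse S-shaped distortion functions this is a square root law. There is no uniform link under monotonicity alone, or when the relevant tail bound is dropped.

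Second, we find the rates at which questions about the losses in the book reduce conservatism. The worst-case rates over books are as follows.

| Information | Error of a best estimate | Least conservatism |
|---|---|---|
| $K$ selected exact certainty equivalents | $K^{-k}$, up to logarithms | $K^{-(k-1)}$ |
| $M$ noisy responses on random losses | $M^{-k/(2k+1)}$ | $M^{-(k-1)/(2k-1)}$, up to a logarithm of the book size |

The last column is the middle column with $k-1$ in place of $k$. Thus a robust premium that uses concavity converges only as fast as an estimate that uses monotonicity. We also bound the overcharges along an arbitrary sequence of losses. This gives an error bound for robust optimization that is independent of the numbers of decision variables and scenarios.

Third, we show how the lost order can be recovered when answers are exact. One may ask about designed two-outcome lotteries. Alternatively, one may accept that a fraction $\alpha$ of the book is underpriced, and we determine the resulting trade-off up to logarithms.

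Several tools come from other fields. The gap between fitting and certifying is familiar in learning theory (El-Yaniv & Wiener, 2010; Hanneke, 2014) and in the theory of confidence intervals (Low, 1997). Our use of an Auerbach basis is a total sensitivity argument in the sense of Langberg and Schulman (2010). Theorem 5.1 is a bound of eluder type (Russo & Van Roy, 2013), proved with the determinant technique of DeVore et al. (2013).

For point evaluations of functions in a symmetric smoothness ball, the loss of one derivative between mean and uniform error is classical (Pinkus, 1985). Shape restrictions are one-sided, however, and for point evaluations they permit error bounds that adapt to the true function (Dümbgen, 2003; Cai et al., 2013). Since a premium is a positive combination of point evaluations, one would expect this benefit to persist. Our main construction, Lemma 3.2, shows that it can vanish completely.

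Section 2 sets up the problem and Section 3 proves two structural lemmas. Section 4 links ambiguity to conservatism. Sections 5 and 6 treat exact and noisy answers, and Section 7 concludes.

## 2 | PROBLEM SETUP

All losses take values in $[0,1]$. A *distortion function* is a nondecreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. For a loss $X$ with survival function $S_X$, let $\mu_X$ be the image of Lebesgue measure on $[0,1]$ under $S_X$. The distortion risk measure, which we also call the premium, is
$$\rho_g(X)=\int_0^1 g(S_X(x))\,dx=\int g\,d\mu_X. \tag{1}$$
If $U$ is uniform on $[0,1]$, $a_i\ge0$ and $\sum_i a_i\le 1$, then
$$\rho_g\Big(\sum_i a_i\mathbf 1_{\{U<t_i\}}\Big)=\sum_i a_i\,g(t_i). \tag{2}$$
We call $\mathbf 1_{\{U<t\}}$ an *elementary lottery*. The PRDRM of an ambiguity set $\mathcal A$ is $\rho_{\mathcal A}(X)=\sup_{g\in\mathcal A}\rho_g(X)$.

### 2.1 | Ambiguity and conservatism

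A *book* $P$ is a finite list of losses with positive weights that sum to one. We write $\mathbb E_P$ for the weighted average over the book and put $\bar\mu=\mathbb E_P\,\mu_X$. The DM's true distortion function is $g^*$.

**Definition 2.1.** The *degree of ambiguity* and the *conservatism* of $\mathcal A$ on $P$ are
$$\operatorname{amb}(\mathcal A)=\sup_{g\in\mathcal A}\mathbb E_P|\rho_g-\rho_{g^*}|,\qquad \operatorname{con}(\mathcal A)=\mathbb E_P(\rho_{\mathcal A}-\rho_{g^*})_+ .$$

If $g^*\in\mathcal A$, then $\operatorname{amb}(\mathcal A)$ is within a factor two of the largest mean disagreement between two members of $\mathcal A$. It can therefore be assessed without knowing $g^*$.

### 2.2 | Classes of distortion functions

Fix $L>1$ and $\gamma\in(0,1)$. We impose the tail bounds
$$g(t)\le Lt^\gamma,\qquad 1-g(t)\le L(1-t)^\gamma,\qquad t\in[0,1].\tag{3}$$
The first follows from the sensitivity condition of Wang and Xu (2023) with their suggested power function. The second is automatic for concave $g$.

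**1. Restrictions of order $k$.** For $k\ge1$, let $\mathcal C_k$ consist of the distortion functions that satisfy (3) and
$$(-1)^{j+1}g^{(j)}\ge0\quad\text{on }(0,1),\qquad j=1,\dots,k,$$
in the sense of distributions. The cases $k=1,2,3$ express monotonicity, coherence and dual prudence (Eeckhoudt et al., 2020).

**2. Inverse S-shaped functions.** Fix $\tilde p\in(0,1)$. Let $\mathcal C_S$ consist of the distortion functions that satisfy (3), are concave on $[0,\tilde p]$, and are convex on $[\tilde p,1]$. This class has order $k=2$.

Throughout, $\mathcal C$ is one of these classes, $k$ is its order, and $g^*\in\mathcal C$. For $k\ge2$, $g^{(k-1)}$ denotes the right derivative of $g^{(k-2)}$. We write $V_g(I)$ for the variation of $g^{(k-1)}$ on an interval $I$.

Our lower bounds need only a mild condition on the true preference.

**Definition 2.2.** A function $g^*\in\mathcal C_k$ is *regular* if, on some nondegenerate compact interval $J\subset(0,1)$, it is $C^k$ and all the inequalities defining $\mathcal C_k$ are strict. A function $g^*\in\mathcal C_S$ is *regular* if there are nondegenerate compact intervals $J\subset(0,\tilde p)$ and $J'\subset(\tilde p,1)$ on which it is $C^2$, its first two derivatives do not vanish, and (3) is strict.

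For example, $t^\gamma$ is regular in every $\mathcal C_k$, and a small cubic perturbation of the identity with inflection point $\tilde p$ is regular in $\mathcal C_S$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $\mathcal C$ and, in lower bounds, on the regular function $g^*$.

## 3 | STRUCTURE OF THE CLASSES

### 3.1 | Approximation adapted to a book

The first lemma says that the premiums on any book lie close to a space of low dimension. The mean error is smaller than the uniform error by one order.

**Lemma 3.1.** *For every book and every integer $m\ge1$ there are at most $3m$ nodes in $(0,1)$ with the following properties. Call the open intervals between consecutive nodes cells, and let $I^+$ be the closure of the union of a cell $I$ and its adjacent cells.*

*(i) Every cell has $\bar\mu(I)\le1/m$. Every $g\in\mathcal C$ is within $Lm^{-k}$ of $0$ before the first node and of $1$ after the last node, and*
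$$\sum_I|I|^{k-1}V_g(I^+)\le Cm^{1-k}.\tag{4}$$

*(ii) There is a linear space $W$ of functions on the book, with $\dim W\le Cm$, such that for every $g\in\mathcal C$ we can write $\rho_g=w+e$ with $w\in W$ and*
$$|e(X)|\le Lm^{-k}+\sum_I|I|^{k-1}V_g(I)\,\mu_X(I).\tag{5}$$
*In particular,*
$$\max|e|\le Cm^{1-k},\qquad \mathbb E_P|e|\le Cm^{-k},\qquad \mathbb E_Pe^2\le Cm^{1-2k}.\tag{6}$$

*Proof.* **Step 1.** For $k\ge2$ we claim that
$$V_g([t,1-t])\le Ct^{\gamma+1-k},\qquad 0<t\le\tfrac12.\tag{7}$$
If $g\in\mathcal C_k$, the functions $u_j=(-1)^{j+1}g^{(j)}$, $1\le j<k$, are nonnegative and nonincreasing. Hence $\frac t2u_1(t)\le g(t)$ and $\frac t2u_{j+1}(t)\le u_j(t/2)$. By (3), $u_{k-1}(t)\le Ct^{\gamma+1-k}$, which gives (7).

If $g\in\mathcal C_S$ and $t\le\frac12\min\{\tilde p,1-\tilde p\}$, the same argument at both ends gives $V_g([t,1-t])\le g'(t)+g'(1-t)\le Ct^{\gamma-1}$. Larger values of $t$ affect only the constant.

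Put $\sigma=k/\gamma$ and $\omega(t)=\min\{t,1-t\}$. Summing (7) over dyadic ranges of $\omega$ yields
$$\int\omega^{(k-1)(1-1/\sigma)}\,|dg^{(k-1)}|\le C\sum_{j\ge0}2^{-j\gamma/k}\le C.\tag{8}$$

**Step 2.** Take the nodes $x_i=\frac12(i/m)^\sigma$ and $1-x_i$ for $i=1,\dots,m$. Add those $i/m$-quantiles of $\bar\mu$ that lie in $[x_1,1-x_1]$. The first two assertions of (i) follow.

A cell $I$ in $[x_i,x_{i+1}]$, or in its mirror image, has length at most $Cm^{-1}(i/m)^{\sigma-1}$, and $\omega\ge2^{-\sigma}x_i$ on $I^+$. Thus $|I|\le Cm^{-1}\omega(t)^{1-1/\sigma}$ for $t\in I^+$. Each point lies in at most four sets $I^+$, so (8) implies (4) for $k\ge2$. For $k=1$ the sum in (4) is at most three.

**Step 3.** Consider the functions $v$ that are polynomials of degree less than $k$ on each cell, constant on the two end intervals, and arbitrary at the nodes. Let $W$ consist of the maps $X\mapsto\int v\,d\mu_X$.

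Given $g$, let $v$ equal $g$ at the nodes, $0$ and $1$ on the respective end intervals, and the Taylor polynomial of $g$ at the midpoint on each cell. Then $|g-v|\le|I|^{k-1}V_g(I)$ on $I$, which proves (5). The first two bounds in (6) follow from (i), and the third is their product. □

### 3.2 | Books on which the shape restriction becomes two-sided

A concave function can acquire a concave kink but not a convex one. We now construct books on which the premium can acquire kinks of both signs.

Let $B_k$ be the $k$th Bernoulli polynomial, let $\{u\}$ be the fractional part of $u$, and put $b(u)=(-1)^kB_k(\{u\})/k!$. This function is 1-periodic, has mean zero and satisfies $|b|\le1$. Its distributional derivative is
$$(-1)^{k+1}b^{(k)}=\sum_{n\in\mathbb Z}\delta_n-1.\tag{9}$$
Its singularities therefore have the sign permitted in $\mathcal C_k$. Raabe's multiplication formula states that
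$$\sum_{l=0}^{r-1}b(u+l/r)=r^{1-k}b(ru),\qquad r=1,2,\dots\tag{10}$$
For $k=r=2$, iterating (10) gives
$$-b(u)=\sum_{i\ge0}2^{-i}\,b(2^iu+\tfrac12).$$
The left side has a convex kink, whereas every term on the right has only concave kinks. We assign each term of such a series to one outcome of a lottery.

**Lemma 3.2.** *Let $g^*$ be regular. There is $\kappa>0$ such that, for every power of two $q\ge2$, there are losses $Y_p$, $p\in\{0,1/q,\dots,(q-1)/q\}$, with the following property. If*
$$F=\lambda_0+\sum_{l\ge1}\lambda_l\,b(\cdot-s_l),\qquad s_l\in q^{-1}\mathbb Z,\qquad\sum_{l\ge0}|\lambda_l|\le\kappa,\tag{11}$$
*where the sum is finite, then some $g\in\mathcal C$ satisfies*
$$\rho_g(Y_p)-\rho_{g^*}(Y_p)=F(p)$$
*for all these $p$. When $k=1$, the points congruent to some $s_l$ modulo one are excepted.*

*Each $Y_p$ has three outcomes if $k$ is odd or $\mathcal C=\mathcal C_S$, and $O(\log\log q)$ outcomes otherwise.*

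*Proof.* **Step 1. Admissible perturbations.** The shape restrictions are local. By regularity there is $\theta>0$ such that $g^*+h\in\mathcal C$ whenever $h$ has compact support in the interior of $J$ and
$$|h^{(j)}|\le\theta\quad(0\le j<k),\qquad(-1)^{k+1}h^{(k)}\ge-\theta.\tag{12}$$

For a small $\ell\in(0,1)$, choose disjoint intervals $[c_i-\ell_i,c_i+2\ell_i]$, $i\ge0$, in the interior of $J$, where $\ell_i=\ell/(i+1)^2$. Put $a_i=1/(2(i+1)^2)$, so that $\sum a_i<1$. Fix a smooth function $0\le\chi\le1$ that is supported in $(-1,2)$ and equals one on $[0,1]$.

Say that $f$ is *positive of weight $y$* if $f=\nu_0+\sum_{l\ge1}\nu_lb(\cdot-z_l)$, with $\nu_l\ge0$ for $l\ge1$ and $\sum_{l\ge0}|\nu_l|\le y$. Then $|f^{(j)}|\le Cy$ for $j<k$, and $(-1)^{k+1}f^{(k)}\ge-y$ by (9).

Let $f_i$ be positive of weight $4\kappa2^{-i/2}$ for $0\le i<n$, and set
$$h(t)=\sum_{i<n}a_i^{-1}(\chi f_i)\Big(\frac{t-c_i}{\ell_i}\Big).\tag{13}$$
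By the Leibniz rule, the $i$th term satisfies (12) with $C\kappa(i+1)^{2k+2}2^{-i/2}$ in place of $\theta$. This sequence is bounded and the supports are disjoint. Hence $g=g^*+h\in\mathcal C$ when $\kappa$ is small enough, independently of $n$.

Given integers $q_0,\dots,q_{n-1}$, define
$$Y_p=\sum_{i<n}a_i\mathbf 1_{\{U<c_i+\ell_i\{q_ip\}\}}.$$
This loss has $n+1$ outcomes and does not depend on the $f_i$. By (2),
$$\rho_g(Y_p)-\rho_{g^*}(Y_p)=\sum_{i<n}f_i(q_ip).\tag{14}$$
We always take $q_0=1$, and we put $\lambda_0$ and the terms of (11) with $\lambda_l\ge0$ into $f_0$. It remains to represent the negative terms.

**Step 2. Odd $k$ and the inverse S-shaped class.** If $k$ is odd, then $-b(p-s)=b(-p+s)$, with the stated exception when $k=1$. So $n=2$ and $q_1=-1$ suffice.

For $\mathcal C_S$, take $n=2$ and $q_1=1$, place the interval with index one in $J'$, and reverse the sign of its term in (13). This is admissible because $g^*$ has positive second derivative on $J'$. The right side of (14) becomes $f_0(p)-f_1(p)$, as required.

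**Step 3. Even $k$.** Define
$$e_0=0,\qquad e_{i+1}=e_i+\lfloor e_i/2\rfloor+1,\qquad q_i=2^{e_i},\qquad r_i=q_{i+1}/q_i.$$
Let $n$ be the first index with $q_n\ge q$. Then $q$ divides $q_n$, and $n=O(\log\log q)$. Applying (10) $n$ times gives
$$-b(u)=\sum_{i<n}q_i^{1-k}\sum_{l=1}^{r_i-1}b(q_iu+l/r_i)\;-\;q_n^{1-k}b(q_nu).\tag{15}$$
Take $u=p-s$ with $p,s\in q^{-1}\mathbb Z$. The last term is then the constant $-q_n^{1-k}b(0)$, which we put into $f_0$. The $i$th term of the sum is a function of $q_ip$ that is positive of weight
$$r_iq_i^{1-k}\le2q_i^{-1/2}\le2\cdot2^{-i/2}.$$
Multiply (15) by $|\lambda_l|$ and add over the negative terms of (11). This writes $F(p)$ in the form (14), with weights at most $4\kappa2^{-i/2}$. □

On the books of the next corollary, a disagreement about one loss leaves no trace on any other.

**Corollary 3.3.** *Let $g^*$ be regular. There is $c_0>0$ such that for every $N\ge1$ there are losses $X_1,\dots,X_N$ with $\rho_{g^*}(X_j)=\frac12$ and the following property. For every $v\in\mathbb R^N$ with $\sum_j|v_j|\le c_0N^{1-k}$, some $g\in\mathcal C$ satisfies*
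$$\rho_g(X_j)=\tfrac12+v_j,\qquad j=1,\dots,N.$$
*The losses have three outcomes if $k$ is odd or $\mathcal C=\mathcal C_S$, and $O(\log\log N)$ outcomes otherwise.*

*Proof.* Let $Q_k$ be the $k$-fold convolution of $\mathbf 1_{[0,1)}$, the cardinal B-spline. For $0<d\le1/k$, let $F_{s,d}$ be the 1-periodization of $d^{k-1}Q_k((\cdot-s)/d)$. Then
$$F_{s,d}=d^k+(-1)^{k+1}\sum_{l=0}^k(-1)^l\binom kl\,b(\cdot-s-ld),\tag{16}$$
because the two sides have the same mean and, by (9), the same $k$th derivative. The absolute values of the coefficients sum to at most $1+2^k$.

Choose a power of two $q\in[2kN,4kN)$, and put $d=2/q$ and $p_j=(2j-1)k/q$. The function $F_{(j-1)kd,\,d}$ equals $d^{k-1}Q_k(k/2)\ge cN^{1-k}$ at $p_j$ and vanishes at every other $p_i$. When $k=1$, no $p_j$ is a knot. If $c_0$ is small, a linear combination of these functions satisfies (11) and takes the values $2v_j$ at the points $p_j$. Apply Lemma 3.2 and set $X_j=\frac12\big(Y_{p_j}+1-\rho_{g^*}(Y_{p_j})\big)$. □

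*Remark 3.4.* For $\mathcal C_2$, part of the effect occurs with a fixed number $n+1$ of outcomes. In Step 3 take $r_i=r^{2^i}$, where $r$ is the least power of two with $r^{2^n-1}\ge q$. Then $r_i/q_i=r$ for all $i$, and Lemma 3.2 holds with $c_n/r$ in place of $\kappa$. Corollary 3.3 follows with radius $c_n'N^{-2^n/(2^n-1)}$. For two, three and four outcomes the exponents are $2$, $4/3$ and $8/7$.

## 4 | THE LINK BETWEEN AMBIGUITY AND CONSERVATISM

We can now prove the main result. The upper bound makes no assumption on how the ambiguity set was formed.

**Theorem 4.1.** *(i) For every book and every nonempty $\mathcal A\subset\mathcal C$ with $\operatorname{amb}(\mathcal A)\le\delta$, where $0<\delta\le1$,*
$$\operatorname{con}(\mathcal A)\le\mathbb E_P\sup_{g\in\mathcal A}|\rho_g-\rho_{g^*}|\le C\delta^{1-1/k}.$$

*(ii) Let $g^*$ be regular and $0<\delta\le c_0$. There are a book and a set $\mathcal A\ni g^*$, cut out of $\mathcal C$ by finitely many certainty equivalent intervals, such that*
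$$\operatorname{amb}(\mathcal A)\le\delta\qquad\text{and}\qquad\operatorname{con}(\mathcal A)\ge c\,\delta^{1-1/k}.$$

*Proof.* (i) Take $W$ from Lemma 3.1, with the norm $\mathbb E_P|\cdot|$. By Auerbach's lemma, $W$ has a basis of unit vectors $w_i$ whose coordinate functionals have norm one. Put $\Phi=\sum_i|w_i|$. Then
$$|w(X)|\le\Phi(X)\,\mathbb E_P|w|\quad\text{for all }w\in W,\qquad\mathbb E_P\Phi=\dim W\le Cm.$$
For $g\in\mathcal A$ write $\rho_g-\rho_{g^*}=w+e$, with $e$ as in (6). Then $\mathbb E_P|w|\le\delta+Cm^{-k}$, and so
$$|\rho_g(X)-\rho_{g^*}(X)|\le\Phi(X)(\delta+Cm^{-k})+Cm^{1-k}.$$
The right side does not depend on $g$, and its mean is at most $C(m\delta+m^{1-k})$. Choose $m=\lceil\delta^{-1/k}\rceil$.

(ii) Put $N=\lfloor(c_0/\delta)^{1/k}\rfloor$ and give equal weights to the losses of Corollary 3.3. Their average $\bar X$ satisfies $\rho_g(\bar X)=\mathbb E_P\rho_g$ by (2). Let
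$$\mathcal A=\{g\in\mathcal C:\ \rho_g(X_j)\ge\tfrac12\text{ for all }j,\ \ \rho_g(\bar X)\le\tfrac12+\delta\}.$$
Then $g^*\in\mathcal A$ and $\operatorname{amb}(\mathcal A)\le\delta$. Since $N\delta\le c_0N^{1-k}$, for each $j$ some member of $\mathcal A$ raises the premium of $X_j$ by $N\delta$ and leaves the other premiums unchanged. Hence $\operatorname{con}(\mathcal A)\ge N\delta\ge c\,\delta^{1-1/k}$. □

For $k=1$, conservatism can stay bounded away from zero while ambiguity vanishes. The next proposition shows that the same happens for $k=2$ without the tail bounds.

**Proposition 4.2.** *Consider either the class of all concave distortion functions, or the class of inverse S-shaped distortion functions that satisfy only the first bound in (3). There is $c>0$ such that for every $\delta>0$ there are a book of three-outcome losses, a finite subset $\mathcal A$ of the class and a function $g^*\in\mathcal A$ with $\operatorname{amb}(\mathcal A)\le\delta$ and $\operatorname{con}(\mathcal A)\ge c$.*

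*Proof.* Apply Corollary 3.3 to $\mathcal C_1$ and $g_0(t)=t$. We obtain $g_1,\dots,g_N$ such that $g_j$ raises the premium of $X_j$ by a fixed constant and changes no other premium. After averaging each with $g_0$, we may assume that they are strictly increasing. By (2), the premiums involve only their values at finitely many probabilities $\tau_1<\dots<\tau_n$ in $(0,1)$.

For the concave class, replace $\tau_l$ by $R^{l-n-1}$ in every loss. Replace $g_j$ by the piecewise linear distortion function that takes the value $g_j(\tau_l)$ there. The lengths of successive pieces grow by a factor of at least $R-1$, while the increments are fixed and positive. So all $N+1$ functions are concave for large $R$, and no premium has changed.

For the inverse S-shaped class, replace $\tau_l$ by $1-(1-\tilde p)R^{-l}$. Use the identity on $[0,\tilde p]$, and interpolate the values $\tilde p+(1-\tilde p)g_j(\tau_l)$ linearly on $[\tilde p,1]$. For large $R$ this part is convex. All differences between premiums are multiplied by $1-\tilde p$.

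In both cases, take the modified $g_0$ as $g^*$. The $N+1$ functions have ambiguity $O(1/N)$ and conservatism at least $c$. □

The inverse S-shaped model of Wang and Xu (2023) bounds the sensitivity only near probability zero. A uniform guarantee for that model therefore requires an additional bound near probability one.

*Remark 4.3.* Every probability measure $\mu$ on $[0,1]$ equals $\mu_X$ for $X=\mu((U,1])$. Thus (1) can also be read as the expected utility of a lottery with law $\mu$ under a normalized utility function $g$. Theorem 4.1(i) concerns absolute differences, and Corollary 3.3 is symmetric in sign. Hence the same sharp exponent holds for worst-case expected utility over these classes of functions.

## 5 | ELICITATION AND ROBUST OPTIMIZATION

### 5.1 | Arbitrary sequences of losses

Suppose that losses $X_1,\dots,X_T$ arrive in any order. Each is priced by the PRDRM, after which the DM reports an interval of length at most $\eta$ that contains its true premium. The ambiguity set $\mathcal A_t$ consists of the members of $\mathcal C$ that fit the reports before time $t$. The overcharge $\rho_{\mathcal A_t}(X_t)-\rho_{g^*}(X_t)$ is at most
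$$d_t=\sup\big\{|\rho_g(X_t)-\rho_{\tilde g}(X_t)|:\ g,\tilde g\in\mathcal C,\ \ |\rho_g(X_s)-\rho_{\tilde g}(X_s)|\le\eta\text{ for }s<t\big\}.$$

**Theorem 5.1.** *For every sequence of losses, the $j$th largest of $d_1,\dots,d_T$ is at most $C(j^{1-k}+j\eta)$.*

*In particular, for $\eta=0$ and $T\ge2$, the total overcharge is $O(T)$ if $k=1$, $O(\log T)$ if $k=2$, and $O(1)$ if $k\ge3$. At every regular $g^*$, these orders are attained by some sequence.*

*Proof.* Let $t_1<\dots<t_j$ index the $j$ largest values. For each $a\le j$ choose a difference $F_a=\rho_g-\rho_{\tilde g}$ that is feasible for $d_{t_a}$ and attains at least half of it. Form the $j\times j$ matrix $A$ with entries $A_{aa'}=F_a(X_{t_{a'}})$.

Apply Lemma 3.1 to the equally weighted book $X_{t_1},\dots,X_{t_j}$. For every $m$, the matrix $A$ is the sum of a matrix of rank at most $C_1m$ and a matrix with squared Frobenius norm at most $Cj^2m^{1-2k}$. Here $C_1$ is an integer constant. By the Eckart–Young theorem, the singular values of $A$ satisfy
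$$m\,\sigma_{(C_1+1)m}(A)^2\le Cj^2m^{1-2k}.$$
Together with $\sigma_1(A)\le j$, this gives $\sigma_i(A)\le Cj\,i^{-k}$ for all $i\le j$.

The entries below the diagonal of $A$ are at most $\eta$ in absolute value. Setting them to zero gives a triangular matrix $A'$ with
$$\sigma_i(A')\le\sigma_i(A)+j\eta\le Cj\,i^{-k}(1+\eta j^k).$$
Since $j!\ge(j/e)^j$,
$$\Big(\prod_{a\le j}\frac{d_{t_a}}2\Big)^{1/j}\le|\det A'|^{1/j}\le Cj\,(j!)^{-k/j}(1+\eta j^k)\le C(j^{1-k}+j\eta).$$
This proves the upper bounds.

The lower bounds for $k=1$ and $k\ge3$ follow from Corollary 3.3 with $N=T$ and $N=1$, respectively. For $k=2$, use Lemma 3.2 with $q=2^{\lfloor\log_2T\rfloor}$. In round $l=1,\dots,\log_2q$, present the losses $Y_p$ for which $p$ is an odd multiple of $d=2^{-l}$. The function $F_{p-d,d}$ in (16) equals $d$ at $p$ and vanishes at all earlier points. So each of the $2^{l-1}$ losses in round $l$ is overcharged by at least $\kappa2^{-l}/5$, and every round contributes at least $\kappa/10$. □

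We apply this result to the robust optimization problem $\min_{X\in\mathcal X}\rho_{\mathcal A}(X)$. Here $\mathcal X$ is any nonempty set of feasible losses, such as the normalized shortfalls in a capital allocation problem.

**Corollary 5.2.** *For every $\mathcal X$ and $K\ge1$, one can choose $K$ members of $\mathcal X$ in advance with the following property. If their premiums are elicited to intervals of length at most $K^{-k}$, and $\mathcal A$ is the set of consistent members of $\mathcal C$, then*
$$0\le\rho_{\mathcal A}(X)-\rho_{g^*}(X)\le CK^{1-k}\qquad\text{for all }X\in\mathcal X.\tag{17}$$
*Hence the robust optimal value, and the true risk of any robust minimizer, exceed the true optimal value by at most $CK^{1-k}$. No deterministic method that asks about $K$ feasible losses has a better order of worst-case regret.*

*Proof.* Take $\eta=K^{-k}$. Given $X_1,\dots,X_{t-1}$, let $D_t$ be the supremum of $d_t$ over $X_t\in\mathcal X$, and choose $X_t$ with $d_t\ge D_t/2$. No answers are needed for this choice. The sequence $D_t$ is nonincreasing, so Theorem 5.1 gives $D_{K+1}\le2\min_{t\le K}d_t\le CK^{1-k}$. This proves (17) and its consequences.

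For the last claim, use Corollary 3.3 with $N=K+2$ and run the method under $g^*$. Some loss is neither asked about nor selected. Lowering its premium alone by $c_0N^{1-k}$ changes no answer and creates that much regret. □

By bisection, the required intervals can be obtained from $O(K\log(K+1))$ comparisons with sure payments.

### 5.2 | The cost of never underpricing

Consider procedures that know the book, ask for the exact premiums of at most $K$ of its members, and then quote a premium $\pi(X)$ for every member. They may be adaptive and randomized.

Call a procedure *$\alpha$-safe* if, for every true $g\in\mathcal C$, the probability that $\pi(X)<\rho_g(X)$ is at most $\alpha$. The probability refers to $X\sim P$ and to the randomization. For given questions, the PRDRM is the smallest $0$-safe premium. Define
$$R(K,\alpha)=\sup_P\ \inf_{\alpha\text{-safe}}\ \sup_{g\in\mathcal C}\ \mathbb E\big(\pi(X)-\rho_g(X)\big)_+ .$$

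**Theorem 5.3.** *Let $K\ge2$ and $0\le\alpha\le1/128$.*

*(i) Every book has at most $K$ members whose exact premiums define a set $\mathcal A\subset\mathcal C$ with $\operatorname{amb}(\mathcal A)\le C(\log K/K)^k$, whatever $g^*$ is.*

*(ii) With the convention $1/0=\infty$,*
$$c\min\Big\{K^{1-k},\frac{K^{-k}}\alpha\Big\}\le R(K,\alpha)\le C\min\Big\{K^{1-k},\frac{(\log K/K)^k}\alpha\Big\}.$$

*Proof.* (i) We use the following theorem of Talagrand (1990), in the form given by Cohen and Peng (2015). For a $D$-dimensional space of functions on a finite probability space, there are $O(D\log(2D))$ points $X_i$ and weights $y_i>0$ such that every $w$ in the space satisfies
$$\tfrac12\mathbb E_P|w|\le\sum_iy_i|w(X_i)|\le\tfrac32\mathbb E_P|w|.$$
Apply it to the span of $W$, the constants and the functions $X\mapsto\mu_X(I)$ from Lemma 3.1. This space has dimension $O(m)$.

Suppose that $\rho_g-\rho_{g^*}=w+e$ vanishes at the selected points. By (5) and Lemma 3.1(i), $|e|$ is dominated by a member $\bar e$ of the span with $\mathbb E_P\bar e\le Cm^{-k}$. Therefore
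$$\mathbb E_P|w|\le2\sum_iy_i|e(X_i)|\le3\,\mathbb E_P\bar e,$$
and $\mathbb E_P|\rho_g-\rho_{g^*}|\le Cm^{-k}$. Take $m$ of order $K/\log K$. Bounded values of $K$ are covered by the constant.

(ii) The upper bound $CK^{1-k}$ is Corollary 5.2. For the other upper bound, let $\delta$ be the bound in (i), choose any $\hat g\in\mathcal A$, and quote $\rho_{\hat g}+\delta/\alpha$. This is $\alpha$-safe by Markov's inequality, and its mean overcharge is at most $\delta+\delta/\alpha$.

For the lower bound, fix a regular $g^*$ and take the equally weighted book of Corollary 3.3 with $N=8K$. Put
$$s=\max\{1,\lceil16\alpha N\rceil\}\le K,\qquad a=c_0N^{1-k}/s.$$
Draw a set $S$ of $s$ indices uniformly at random, and let the true premiums be $\frac12+a\mathbf 1_{\{j\in S\}}$. We may assume that exactly $K$ distinct losses are asked about.

By symmetry, each question hits $S$ with probability $s/N$. Let $E$ be the event that at least $s/2$ members of $S$ remain unasked. By Markov's inequality, $E$ has probability at least $3/4$.

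Let $Z$ count the unasked losses that are quoted below $\frac12+a$. Given the answers and the randomization, the remaining members of $S$ are uniformly distributed among the unasked indices. On $E$, each unasked index therefore belongs to $S$ with conditional probability at least $s/(2N)$. Safety implies
$$\alpha\ge\frac{s}{2N^2}\,\mathbb E[Z\mathbf 1_E],\qquad\text{so}\qquad\mathbb E[Z\mathbf 1_E]\le K.$$
At least $7K-Z-s\ge6K-Z$ losses are overcharged by $a$ or more. Their expected number is thus at least $\mathbb E[(6K-Z)\mathbf 1_E]\ge7K/2$. The expected mean overcharge is at least $7a/16$, and $s\le1+128\alpha K$ completes the proof. □

Part (ii) also shows that the rate in (i) is optimal up to the logarithm. Indeed, adding $128\delta$ to an estimate with mean absolute error $\delta$ makes it $1/128$-safe, with mean overcharge at most $129\delta$.

### 5.3 | Elementary lotteries recover the lost order

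The lower bounds above concern questions about the losses being priced. If the analyst may ask about elementary lotteries instead, the shape restriction becomes one-sided again.

**Theorem 5.4.** *For every book and $K\ge1$, there are at most $K$ elementary lotteries whose exact premiums define a set $\mathcal A\subset\mathcal C$ with $\operatorname{con}(\mathcal A)\le CK^{-k}$, whatever $g^*$ is.*

*Proof.* Elicit $g^*$ at the nodes of Lemma 3.1 and at $k$ distinct points in each cell. This takes $O(m)$ questions. Let $H(t)=\sup_{g\in\mathcal A}|g(t)-g^*(t)|$. By (1), it suffices to dominate $H$ by a function whose $\bar\mu$-integral is at most $Cm^{-k}$.

The function $H$ vanishes at the nodes and is at most $Lm^{-k}$ on the end intervals. As $\bar\mu(I)\le1/m$, it remains to prove
$$\sum_I\sup_IH\le Cm^{1-k}.\tag{18}$$
For $k=1$, monotonicity gives $H\le V_{g^*}(I^+)$ on $I$, and (4) applies.

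Let $k\ge2$, $g\in\mathcal A$ and $h=g-g^*$. By Rolle's theorem, each of $h,\dots,h^{(k-2)}$ has two zeros in every cell. Hence $h^{(k-1)}$ has average zero on some subinterval of every cell, and
$$\sup_I|h|\le|I|^{k-1}\big(V_g(I)+V_{g^*}(I)\big).\tag{19}$$
Call $I$ exceptional if it is the first or last cell, or if $\mathcal C=\mathcal C_S$ and $\tilde p\in I^+$. There are at most six such cells. On each of them $H\le Cm^{1-k}$, by (19) and (4).

For any other cell, $g^{(k-1)}$ is monotone on $I^+$. In each adjacent cell there is a subinterval on which it has the same average as $(g^*)^{(k-1)}$. Its variation on $I$ is at most the absolute difference of these two averages, so $V_g(I)\le V_{g^*}(I^+)$. Thus $H\le2|I|^{k-1}V_{g^*}(I^+)$ on $I$, and (18) follows from (4). □

## 6 | RESPONSES WITH ERRORS

We finally consider observational data. Let the book have $B$ members. We observe independent, identically distributed pairs $(X_i,Z_i)$, $i=1,\dots,M$, where
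$$X_i\sim P,\qquad Z_i\in[0,1],\qquad\mathbb E[Z_i\mid X_i]=\rho_{g^*}(X_i).$$
Here $X_i$ identifies the loss presented to the DM, and $Z_i$ is a noisy valuation. An ambiguity set computed from the data and the book has *level* $1-\beta$ if it contains the true function with probability at least $1-\beta$, for every true function in $\mathcal C$.

**Theorem 6.1.** *Let $0<\beta\le1/4$ and $\Lambda=\log(2B/\beta)$.*

*(i) There is a set $\mathcal A$ of level $1-\beta$, defined by certainty equivalent intervals, such that*
$$\operatorname{con}(\mathcal A)\le C(\Lambda/M)^{(k-1)/(2k-1)}\qquad\text{whenever }g^*\in\mathcal A.$$

*(ii) For every regular $g^*$ and every $M$ there is a book with $B\le M$ on which, for responses in $\{0,1\}$, every set of level $3/4$ satisfies*
$$\mathbb E\operatorname{con}(\mathcal A)\ge cM^{-(k-1)/(2k-1)}.$$

*(iii) There is an estimator $\hat g\in\mathcal C$ with $\mathbb E\,\mathbb E_P|\rho_{\hat g}-\rho_{g^*}|\le CM^{-k/(2k+1)}$. This order is optimal in the worst case over books, true functions and response laws.*

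*Proof.* (i) Let $\Pi$ be the orthogonal projection of $L^2(P)$ onto the space $W$ of Lemma 3.1. Let $\Gamma$ be its kernel and put $\lambda(X)=\Gamma(X,X)$. Then $\mathbb E_P\Gamma(X,\cdot)^2=\lambda(X)$ and $\mathbb E_P\lambda\le Cm$. For fixed $X$, the variables $\Gamma(X,X_i)Z_i$ have mean $\Pi\rho_{g^*}(X)$ and variance at most $\lambda(X)$.

We may assume $M\ge C\Lambda$, since otherwise $\mathcal A=\mathcal C$ suffices. The median-of-means estimator $\hat\rho(X)$ of this mean has error at most $C\sqrt{\lambda(X)\Lambda/M}$ with probability at least $1-\beta/B$ (Lugosi & Mendelson, 2019). By (6) and the Cauchy–Schwarz inequality,
$$|\rho_{g^*}(X)-\Pi\rho_{g^*}(X)|=|e(X)-\Pi e(X)|\le Cm^{1-k}+C\sqrt{\lambda(X)}\,m^{1/2-k}.$$
Let $r(X)$ be the sum of these two error bounds, and put
$$\mathcal A=\{g\in\mathcal C:\ |\rho_g(X)-\hat\rho(X)|\le r(X)\text{ on the book}\}.$$
A union bound gives level $1-\beta$. If $g^*\in\mathcal A$, then
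$$\operatorname{con}(\mathcal A)\le2\,\mathbb E_Pr\le C\big(\sqrt{m\Lambda/M}+m^{1-k}\big).$$
Choose $m=\lceil(M/\Lambda)^{1/(2k-1)}\rceil$.

(ii) Take the equally weighted book of Corollary 3.3 with $N=\lceil M^{1/(2k-1)}\rceil$. Let $g_j$ raise only the premium of its $j$th member, by $a=c_1N^{1-k}$, where $c_1=\min\{c_0,1/8\}$.

The Kullback–Leibler divergence of the data under $g_j$ from the data under $g^*$ is at most $4Ma^2/N\le4c_1^2$. By Pinsker's inequality, their total variation distance is at most $1/4$. Hence $g_j\in\mathcal A$ with probability at least $1/2$ under $g^*$. Averaging over $j$ gives $\mathbb E\operatorname{con}(\mathcal A)\ge a/2$.

(iii) We first show that $\mathcal C$ has an $\varepsilon$-net in $L^2(\bar\mu)$ with at most $\exp(C\varepsilon^{-1/k})$ members. For $k=1$ this is Theorem 2.7.5 of van der Vaart and Wellner (1996).

For $k\ge2$, the functions on $[0,1]$ that are bounded by one, and whose $(k-1)$th derivative has variation at most one, have uniform $\varepsilon$-entropy $O(\varepsilon^{-1/k})$ (Birman & Solomjak, 1967). By (3) and (7), the restriction of $g$ to $[2^{-j-1},2^{-j}]$, rescaled to $[0,1]$, lies in $C2^{-j\gamma}$ times this class. The same holds for $1-g$ on the mirror intervals. Summing the entropies over $j\ge1$ proves the claim.

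By Jensen's inequality, $\|\rho_g-\rho_{\tilde g}\|_{L^2(P)}\le\|g-\tilde g\|_{L^2(\bar\mu)}$. With bounded responses, least squares over $n$ bounded candidates has mean squared error at most a constant times the best approximation error plus $O((1+\log n)/M)$ (Györfi et al., 2002, Theorem 7.1). On the net this is $C(\varepsilon^2+\varepsilon^{-1/k}/M)$. Take $\varepsilon=M^{-k/(2k+1)}$.

For optimality, use responses in $\{0,1\}$ and Corollary 3.3 with $N=\lceil M^{1/(2k+1)}\rceil$ and $v\in\{-a,a\}^N$, where $a=c_1N^{-k}$. Changing one sign gives a divergence of at most $CMa^2/N=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then gives mean absolute error at least $ca$. □

## 7 | CONCLUDING REMARKS

For bounded losses and power tail bounds, the conservatism of a PRDRM is at most of order $(\text{ambiguity})^{1-1/k}$, and this cannot be improved uniformly over books. The results have two consequences for modeling. Tail bounds are needed for uniform guarantees, and the inverse S-shaped model needs one near certainty as well. Moreover, for concave and inverse S-shaped preferences, $K$ designed elementary lotteries guarantee conservatism $O(K^{-2})$, whereas $K$ certainty equivalents from the book itself guarantee only $O(K^{-1})$.

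Our lower bounds hold on specially constructed books, and a particular book may allow faster rates. We have not determined the exact exponent for concave distortion functions when the number of outcomes is fixed, where Remark 3.4 gives only lower bounds. We also leave open whether the logarithms in Theorems 5.3 and 6.1 are necessary, and what the exact rate is for error-free yes/no answers at random prices.

## REFERENCES

Armbruster, B., & Delage, E. (2015). Decision making under uncertainty when preference information is incomplete. *Management Science, 61*, 111–128.

Birman, M. Š., & Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik, 2*, 295–317.

Cai, T. T., Low, M. G., & Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics, 41*, 722–750.

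Chen, B., & Liu, J. (2026). Eliciting Von Neumann–Morgenstern utility from discrete choices with response error. arXiv:2603.26065.

Cohen, M. B., & Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. In *Proceedings of STOC* (pp. 183–192).

Delage, E., & Li, J. Y.-M. (2018). Minimizing risk exposure when the choice of a risk measure is ambiguous. *Management Science, 64*, 327–344.

DeVore, R., Petrova, G., & Wojtaszczyk, P. (2013). Greedy algorithms for reduced bases in Banach spaces. *Constructive Approximation, 37*, 455–466.

Dümbgen, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli, 9*, 423–449.

Eeckhoudt, L. R., Laeven, R. J. A., & Schlesinger, H. (2020). Risk apportionment: The dual story. *Journal of Economic Theory, 185*, 104971.

El-Yaniv, R., & Wiener, Y. (2010). On the foundations of noise-free selective classification. *Journal of Machine Learning Research, 11*, 1605–1641.

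Guo, S., & Xu, H. (2022). Robust spectral risk optimization when the subjective risk aversion is ambiguous: A moment-type approach. *Mathematical Programming, 194*, 305–340.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Hanneke, S. (2014). Theory of disagreement-based active learning. *Foundations and Trends in Machine Learning, 7*, 131–309.

Langberg, M., & Schulman, L. J. (2010). Universal ε-approximators for integrals. In *Proceedings of SODA* (pp. 598–607).

Liu, Y., Liu, Y., & Wei, Y. (2026). A noise-robust elicit-to-optimize framework for distortion riskmetrics via inverse reinforcement learning. arXiv:2607.14373.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics, 25*, 2547–2554.

Lugosi, G., & Mendelson, S. (2019). Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics, 19*, 1145–1190.

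Pinkus, A. (1985). *n-Widths in approximation theory*. Springer.

Russo, D., & Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. In *Advances in Neural Information Processing Systems 26*.

Talagrand, M. (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society, 108*, 363–369.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.

van der Vaart, A. W., & Wellner, J. A. (1996). *Weak convergence and empirical processes*. Springer.

Wang, S. (1995). Insurance pricing and increased limits ratemaking by proportional hazards transforms. *Insurance: Mathematics and Economics, 17*, 43–54.

Wang, W., & Xu, H. (2020). Robust spectral risk optimization when information on risk spectrum is incomplete. *SIAM Journal on Optimization, 30*, 3198–3229.

Wang, W., & Xu, H. (2023). Preference robust distortion risk measure and its application. *Mathematical Finance, 33*, 389–434.

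Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica, 55*, 95–115.

Zhang, S., Delage, E., & Xu, H. (2026). Adaptive preference elicitation in preference robust CPT-based shortfall. arXiv:2611.02059.
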